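\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{prop}[theorem]{Proposition}
\newenvironment{proof}{\noindent{\bf Proof}~}{\hfill$\Box$\medskip}

\begin{document}
\parskip 2pt

\title{Cascades of renegotiations\\ in meta-stable contract networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study meta-stable contract networks in the sense of Danilov and Karzanov. Each contract has at most $r\ge2$ participants, each agent can act alone, and preferences are given by non-empty-valued path independent choice functions. When some contracts of a network are cancelled, the deserted agents look for new partners, who may in turn desert others. We ask how many contracts an agent must be ready to hold for this cascade to stay proportional to its cause.

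There are two main results. First, if an agent who had $\ell$ contracts may hold $(r-1)^2\ell+2r-1$, then meta-stability can be restored by changing at most $r^2Lt$ contracts. Here $t$ is the number of deserted agents and $L$ is the largest $\ell$. Second, the factor $(r-1)^2$ is exact: under the bound $(r-1)^2\ell$, a fixed number of cancellations can force arbitrarily many changes. As an application, for fixed $r$ and $\varepsilon>0$, a market of at most $n$ arriving and departing agents, initially empty, can be kept meta-stable with boundedly many contracts per agent and $O(n^\varepsilon)$ changes per event on average. For $r\ge3$ the positive results are existence theorems, based on a fixed point argument.
\end{abstract}

\section{Introduction}

A joint undertaking seldom ends without affecting outsiders. When a project closes, its members make offers elsewhere. Those who accept give up earlier commitments, and then their former partners start looking around too. In this way a small accident can reach people who never heard of it. For two-sided markets such processes are known as vacancy chains; see Blum, Roth and Rothblum~\cite{BRR}. If one insists on stability in the sense of Gale and Shapley~\cite{GS}, the departure of one person may change every marriage.

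Danilov and Karzanov~\cite{DK} considered contracts with any number of participants, introduced \emph{meta-stable} networks, and proved that these always exist. In such a network an agent may keep a contract although he has a better one. One reason they offer for this behavior is that dropping the worse contract could start a cascade of renegotiations. This suggests a quantitative question. \emph{How many contracts must the agents be willing to keep in order that cascades can always be stopped?}

Call the number of contracts of an agent his \emph{load}. If loads are unrestricted, no cascade is needed: each deserted agent signs one contract and nobody breaks anything (Lemma~\ref{sign}). But then all the deserted agents may turn to the same partner. We want a bound on loads which depends neither on the size of the shock nor on the size of the market, together with a number of changes proportional to the shock.

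The closest earlier work concerns near-feasible stable matchings. Scarf's lemma~\cite{S} gives fractional stable matchings in hypergraphs~\cite{AF}. Nguyen and Vohra~\cite{NV} rounded such solutions, for markets with couples, at the price of adjusting capacities. Cs\'aji~\cite{Cs} showed that adjustments of at most $r-1$ suffice when edges have at most $r$ vertices, and Berger and Holzman~\cite{BH} obtained a related relaxation for triples by means of edge covers. These theorems construct a solution from scratch and do not control its distance from a given one. Repairs of an existing assignment have been studied for two-sided markets; see, e.g.,~\cite{GMP}. We know of no earlier bound of the above kind for multilateral contracts.

We prove two main results. The first (Theorem~\ref{repair}) says that a local repair exists if loads may be multiplied by $(r-1)^2$ and increased by $2r-1$, where $r$ bounds the number of participants of a contract. It holds for all non-empty-valued path independent choice functions, provided that every agent can act alone. The second (Theorem~\ref{sharp}) shows that no smaller factor works, whatever constant is added, even if the initial network is stable. In particular, for a stable network under linear preferences, where everybody has one contract, load $r^2$ is always enough and load $(r-1)^2$ is not. Section~5 applies the first result to long sequences of shocks.

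The factor has a simple meaning. An agent who breaks a contract deserts up to $r-1$ partners, and each of them brings a new contract to up to $r-1$ other agents. So the cascade should die out if one accepts more than $(r-1)^2$ new contracts for each contract broken. This count does not apply directly to a step-by-step process, because an agent may break a contract under the pressure of offers which are later withdrawn. We therefore determine the final state all at once, as a fixed point.

\section{Basic definitions and settings}

We use the model of~\cite{DK}. Let $I$ be a finite set of agents and $C$ a finite set of contracts. A contract $c$ has a nonempty set $P(c)\subseteq I$ of participants, and is \emph{autarkic} if $|P(c)|=1$. A \emph{network} is a subset $S\subseteq C$, and $S(i)$ is the set of its contracts involving $i$. Agent $i$ has a choice function $f_i$ on $C(i)$. Throughout the paper we assume that:
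\begin{itemize}
\item $|P(c)|\le r$ for all $c\in C$, where $r\ge2$;
\item every agent has an autarkic contract;
\item every $f_i$ is a non-empty-valued Plott function, that is, $\emptyset\ne f_i(A)\subseteq A$ for $A\neq\emptyset$, and $f_i(A\cup B)=f_i(f_i(A)\cup B)$ for all $A,B$.
\end{itemize}
A triple $(I,C,f)$ of this kind is called a \emph{market}. The basic example of a Plott function is the choice of all best elements under a weak (in particular, linear) order.

Write $a\prec_i d$ if $a\notin f_i(\{a,d\})$. This is a strict partial order on $C(i)$ (see Appendix~C). We abbreviate $S\cup\{c\}$ to $S\cup c$.\medskip

\noindent\textbf{Definition}~\cite{DK}. A network $S$ is \emph{stable} if $f_i(S(i))=S(i)$ for all $i$, and each $c\notin S$ has a participant $i$ with $c\notin f_i(S(i)\cup c)$. A contract $d$ \emph{dominates $S$ at} $i\in P(d)$ if $S(i)=\emptyset$ or $s\prec_i d$ for some $s\in S(i)$. It \emph{dominates} $S$ if it does so at all its participants. A network is \emph{meta-stable} if no contract dominates it.\medskip

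Note that $d$ is allowed to belong to $S$. Stable networks are meta-stable~\cite[Proposition~4.1]{DK}.

The \emph{load} of $i$ in $S$ is $|S(i)|$, and the load of $S$ is the largest of these numbers. An agent of load $0$ is \emph{idle}. A meta-stable network has no idle agents, since the autarkic contract of such an agent would dominate it. The next notion describes what is left of a meta-stable network after a shock.\medskip

\noindent\textbf{Definition.} A network $S$ is \emph{sound} if every contract dominating $S$ has an idle participant.\medskip

Thus the meta-stable networks are exactly the sound ones without idle agents. The empty network is sound. Any subset $T$ of a sound network $S$ is sound: a contract which dominates $T$ and has no participant idle in $T$ has the same two properties for $S$. Soundness also survives if unused contracts are removed from $C$.

\begin{lemma}\label{sign}
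Let $S$ be sound and let $i$ be idle. Then there is a contract $c$ dominating $S$ such that $i$ is its only idle participant and $S\cup c$ is sound.
\end{lemma}

\begin{proof}
Let $X$ be the set of contracts in $C(i)$ that dominate $S$ and have no idle participant other than $i$. It contains an autarkic contract of $i$. Take a $\prec_i$-maximal $c\in X$.

Suppose that $d$ dominates $S\cup c$ and has no participant idle in $S\cup c$. Any participant $j\ne i$ of $d$ is non-idle in $S$. Moreover, $d$ dominates $S$ at $j$, because $c\prec_j d$ implies $s\prec_j c\prec_j d$ for some $s\in S(j)$. Since $S$ is sound, we get $i\in P(d)$. Then $d\in X$ and $c\prec_i d$, a contradiction.
\end{proof}

So a sound network with $t$ idle agents becomes meta-stable after $t$ additions. (Successive choices of this sort are familiar from the theory of aspirations in cooperative games; cf.~\cite{B}.) However, the load of some agent may grow by $t$.

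\section{The repair theorem}

\begin{theorem}\label{repair}
Let $S$ be a sound network with $t$ idle agents. Put $\ell_i=\max\{1,|S(i)|\}$ and $L=\max_i\ell_i$. Then there is a meta-stable network $S'$ such that:

a) $|S'(i)|\le (r-1)^2\ell_i+2r-1$ for every agent $i$;

b) there is a set $R$ of at most $(r-1)t$ agents such that every contract of $S-S'$ has a participant in $R$;

c) $|S\triangle S'|\le r^2Lt$.

\noindent For $r=2$, the bound in a) can be replaced by $\ell_i+1$, and $S'$ can be found in polynomial time from the orders $\prec_i$.
\end{theorem}

We treat $r=2$ and $r\ge3$ separately. In the first case it is enough to follow the usual chains of proposals and rejections.\medskip

\emph{Binary case.} Call agent $j$ \emph{full} if his current load is $\ell_j+1$; note that this number is at least $2$. Initially nobody is full. We work in phases, each starting with an idle agent $i$ and repeating the following step.

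Add the contract $c$ given by Lemma~\ref{sign}. If $c$ is autarkic, or if its other participant $j$ was not full, the phase ends. Otherwise $j$ breaks a contract $s\prec_j c$. If this makes nobody idle, the phase ends. Otherwise we repeat the step with the partner of $j$ in $s$ in the role of $i$.

The network stays sound, and after each step all loads obey the bound. Consider a step that does not end its phase. It raises one load from $0$ to $1$, lowers one from $1$ to $0$, and preserves the others. So the set of full agents is unchanged. Among them only $j$ is affected, and he replaces a contract by a better one. Rank each $C(j)$ by a linear extension of $\prec_j$. The sum of the ranks that full agents give to their contracts increases at such a step, so a phase has polynomial length. Each phase reduces the number of idle agents by one. After $t$ phases we have a meta-stable network $S'$.

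Let $R$ consist of the agents who have ever been full. At most one agent becomes full in a phase, so $|R|\le t$. Only these agents break contracts, which gives b). In particular, at most $Lt$ contracts of $S$ are ever broken, and at most $t+2Lt$ agents are ever idle. Charge each contract of $S'-S$ to the idle agent for whom it was last added. This agent is never idle again, so nobody is charged twice. Hence $|S\triangle S'|\le t+3Lt\le4Lt$.\medskip

\emph{General case.} Let $r\ge3$. Call the contracts of $S$ \emph{old}, and those of $C-S$ \emph{new}. For each agent $i$, the set
$$
U_i=\{c\in C(i)\colon\ s\preceq_i c\ \text{ for some } s\in S(i)\}
$$
is upward closed. So we can choose an injective function $p_i:C(i)\to\mathbb Z$, increasing with respect to $\prec_i$, which is nonnegative exactly on $U_i$. Every new contract $c$ has a participant $i$ with $p_i(c)<0$; otherwise $c$ would dominate $S$ without having an idle participant. Fix one such participant and call him the \emph{owner} of $c$. The other participants are the \emph{hosts} of $c$.

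Let $x\in\mathbb R^I$; we think of $x_i$ as the level demanded by agent $i$. Define the degree to which $i$ accepts a contract $c$, and the degree to which all its participants do, by
$$
\alpha_i(c)=\min\{1,\max\{0,\,p_i(c)+1-x_i\}\},\qquad y_c=\min_{i\in P(c)}\alpha_i(c).
$$
With agent $i$ we associate four continuous functions of $x$:
$$
w_i=\sum_{c\text{ owned by }i}2y_c,\qquad h_i=\sum_{c\text{ hosted by }i}2y_c,
$$
$$
m_i=\max_{s\in S(i)}y_s,\qquad u_i=\sum_{s\in S(i)}\alpha_i(s),
$$
where $m_i=u_i=0$ if $i$ is idle. Finally, put $D_i=(r-1)^2\ell_i+1$.

\begin{prop}\label{zero}
There is $x\in\mathbb R^I$ such that
\begin{equation}\label{eq}
\max\{\,w_i+2^{-x_i}m_i-1,\ \ h_i+u_i-D_i\,\}=0\qquad\text{for all } i\in I.
\end{equation}
\end{prop}

The first term says that an agent turns to contracts he owns only to the extent that he has lost his old ones. The second term is a capacity constraint. The factor $2^{-x_i}$ ties the agent to his former level $0$: he can demand more only when his capacity is exhausted. From now on $x$ is a fixed solution of~(\ref{eq}).

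\begin{prop}\label{meta}
If a network has no idle agents and all its contracts $c$ satisfy $y_c>0$, then it is meta-stable.
\end{prop}

Both propositions are proved in Appendix~A. We now come to the main point, that few agents raise their demands. Put
$$
R=\{i\colon\ S(i)\ne\emptyset,\ x_i>0\}.
$$

\noindent\textbf{Claim.} $|R|\le(r-1)t$.\medskip

\begin{proof}
If $s\in S(i)$ and $i\notin R$, then $p_i(s)\ge0\ge x_i$, and so $\alpha_i(s)=1$. Hence every old contract $s$ with $y_s<1$ has a participant in $R$. For $i\in R$ put
$$
\delta_i=\ell_i-u_i=\sum_{s\in S(i)}(1-\alpha_i(s)),
$$
and let $\delta=\sum_{i\in R}\delta_i$. Then $\sum_{s\in S}(1-y_s)\le\delta$.

By~(\ref{eq}), $w_i\le1$ for all $i$. A contract owned by $i$ has $p_i\le-1$, so $w_i>0$ implies $x_i<0$. If such an agent is not idle, then he lies outside $R$, and~(\ref{eq}) gives
\begin{equation}\label{own}
w_i\le1-m_i\le1-y_s\qquad\text{for every } s\in S(i).
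\end{equation}
An old contract with $y_s<1$ has at most $r-1$ participants outside $R$. Therefore $\sum_i w_i\le t+(r-1)\delta$. Since a new contract has at most $r-1$ hosts,
\begin{equation}\label{up}
\sum_{i\in I} h_i\le(r-1)t+(r-1)^2\delta.
\end{equation}

Now let $i\in R$. Then $w_i=0$ and $2^{-x_i}m_i<1$, so the first term in~(\ref{eq}) is negative and the second vanishes. As $\delta_i\le\ell_i$, we obtain
$$
h_i=D_i-\ell_i+\delta_i=1+\big((r-1)^2-1\big)\ell_i+\delta_i\ \ge\ 1+(r-1)^2\delta_i.
$$
Sum this over $R$ and compare with~(\ref{up}).
\end{proof}

\emph{Construction of $S'$.} Apply the rounding lemma of Appendix~B, with $q=r-1$, to the weights $2y_c$ of the new contracts. It gives a set $T$ of new contracts with $y_c>0$ which has two properties. Each agent $i$ owns at most one contract of $T$, and exactly one if $w_i=1$. The number of contracts of $T$ hosted by $i$ differs from $h_i$ by less than $2(r-1)$. We put
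$$
S'=\{s\in S\colon\ y_s>0\}\cup T.
$$

No agent $i$ is idle in $S'$. This is clear if $m_i>0$ or $w_i=1$. Otherwise the first term in~(\ref{eq}) is negative, whence
$$
h_i=D_i-u_i\ge D_i-\ell_i\ge(r-1)^2\ge2(r-1),
$$
and $i$ hosts a contract of $T$. By Proposition~\ref{meta}, $S'$ is meta-stable.

Let us check a). Since $p_i$ is injective, at most one of the numbers $\alpha_i(s)$ lies strictly between $0$ and $1$. If $x_i\ge0$, then $i$ keeps fewer than $u_i+1$ old contracts and owns nothing in $T$. If $x_i<0$, then he keeps at most $|S(i)|=u_i$ old contracts and owns at most one contract of $T$. In both cases
$$
|S'(i)|<u_i+1+h_i+2(r-1)\le D_i+2r-1=(r-1)^2\ell_i+2r.
$$

Assertion b) follows from the Claim and the beginning of its proof. For the same reason, at most $(r-1)Lt$ old contracts have $y_s<1$. By~(\ref{own}), an agent with $w_i>0$ is either idle in $S$ or a participant outside $R$ of one of these contracts. Thus $|T|\le t+(r-1)^2Lt$, and
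$$
|S\triangle S'|\le t+r(r-1)Lt\le r^2Lt.
$$
This completes the proof of Theorem~\ref{repair}.\hfill$\Box$

\section{Unavoidable cascades}

We now show that the factor $(r-1)^2$ cannot be lowered. To \emph{cancel} a contract means to remove it both from the network and from $C$.

\begin{theorem}\label{sharp}
Let $r\ge2$, $\ell\ge1$ and $N\ge1$. There are a market with weak orders (linear ones if $\ell=1$) and a stable network $S$ of load $\ell$ in it with the following property. After certain $(r-1)\ell$ contracts of $S$ are cancelled, every meta-stable network of load at most $(r-1)^2\ell$ omits at least $N$ further contracts of $S$. At the same time, the new market has a stable network of load $1$.
\end{theorem}

\begin{proof}
Put $q=r-1$ and take a multiple $n\ge N+q$ of $q$. The agents are \emph{firms} $1,\ldots,n$ and \emph{clients}. Each firm has $\ell$ old contracts, each with $q$ clients. There are also $q\ell$ old contracts with $r$ clients each and no firm; these are the ones to be cancelled. Every client takes part in exactly one old contract. For each client $a$ and each set $Q$ of $q$ firms there is a new contract $(a,Q)$ with participants $Q\cup a$. Finally, every agent has one autarkic contract.

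Arrange all new contracts in one list, in which those with smaller $\max Q$ come earlier. Every agent compares new contracts by this list, earlier being better, and puts his autarkic contract last. A client prefers his old contract to all new ones. A firm prefers all its new contracts to the old ones, among which it is indifferent.

Let $S$ be the set of old contracts. It is stable, since each new contract is refused by its client and each autarkic one by its participant.

Let $S'$ be a meta-stable network of load at most $q^2\ell$ after the cancellation. We assert that fewer than $q$ firms keep an old contract in $S'$; this gives at least $n-q+1>N$ omitted contracts. Suppose not. Let $Q$ consist of the first $q$ firms that keep an old contract, and let $\mu=\max Q$.

Call a client \emph{free} if his old contract is not in $S'$. The participants of the cancelled contracts are free. So are the clients in the old contracts of the $\mu-q$ firms in $\{1,\ldots,\mu\}-Q$. Hence the number of free clients is at least
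$$
q\ell(q+1)+q\ell(\mu-q)=q\ell(\mu+1).
$$
On the other hand, $S'$ has at most $\mu q^2\ell/q=q\ell\mu$ new contracts all of whose firms lie in $\{1,\ldots,\mu\}$. So some free client $a$ takes part in none of them. Then $a$ prefers $(a,Q)$ to each of his contracts in $S'$. Every firm in $Q$ prefers $(a,Q)$ to the old contract that it keeps. Thus $(a,Q)$ dominates $S'$, a contradiction.

For the last assertion, scan the list and take each contract that shares no participant with those already taken. All firms get a contract, since $q$ divides $n$ and there are more than $n/q$ clients. Give the remaining clients their autarkic contracts. An old contract is now refused by its firm, and a skipped new one by an agent who has an earlier contract. An unused autarkic contract is refused too. So this network is stable.
\end{proof}

\begin{corollary}
Let $0\le\lambda<(r-1)^2$ and let $K$ be a constant. Theorem~\ref{repair} becomes false if the bound in a) is replaced by $\lambda\ell_i+K$, even if b) is dropped and the bound in c) is replaced by an arbitrary function of $r,L,t$.
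\end{corollary}

\begin{proof}
Choose $\ell$ with $\lambda\ell+K\le(r-1)^2\ell$. After the cancellation in Theorem~\ref{sharp} we have a sound network with $L=\ell$ and $t=r(r-1)\ell$, while $N$ is arbitrary.
\end{proof}

For $r=2$, Theorem~\ref{sharp} shows that the bound $\ell_i+1$ is exact.

One might suspect that the cascade is due to an unlucky choice among several stable networks. The following variant rules this out, at the cost of one unit of load.

\begin{prop}\label{unique}
Let $r\ge2$, $\ell\ge1$ and $N\ge1$. There is a market with weak orders (linear ones if $\ell=1$) whose only stable network $S$ has load $\ell$ and the following property. After certain $(r-1)^3\ell^2$ contracts of $S$ are cancelled, every meta-stable network of load less than $(r-1)^2\ell$ omits at least $N$ further contracts of $S$.
\end{prop}

\begin{proof}
Put $q=r-1$ and $n=q^3\ell$. Take $N+1$ layers. Each has $n$ firms, and each firm has $\ell$ old contracts with $q$ clients apiece, as before. The new contracts are the pairs $(a,Q)$ in which $a$ is a client of some layer and $Q$ is a set of $q$ firms of the next layer. Autarkic contracts and preferences are as before, with an arbitrary list of new contracts. The set $S$ of old contracts is stable.

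Let $T$ be stable, and suppose that the firms of layer $j$ have no new contracts in $T$; this is so for $j=1$. Then no participant refuses an old contract of this layer, so all these contracts lie in $T$. The conditions $f_i(T(i))=T(i)$ leave the agents of the layer no other contracts. In particular, the firms of layer $j+1$ have no new contracts in $T$. By induction, $T=S$.

Cancel the $\ell n$ old contracts of the first layer, and let $S'$ be meta-stable of load at most $q^2\ell-1$. Suppose that fewer than $q$ firms of layer $j\le N$ keep an old contract, as is the case for $j=1$. The number of free clients of this layer is at least
$$
q\ell(n-q+1)>q\ell n-q^2\ell=(q^2\ell-1)n/q.
$$
The right-hand side bounds the number of new contracts in $S'$ with firms of layer $j+1$. So some free client $a$ of layer $j$ has only his autarkic contract. If a set $Q$ of $q$ firms of layer $j+1$ kept old contracts, then $(a,Q)$ would dominate $S'$. By induction, in every layer fewer than $q\le n$ firms keep an old contract.
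\end{proof}

\noindent\textbf{Remark.} Under linear orders, a meta-stable network $S'$ is a stable hypergraph matching in the sense of~\cite{Cs} for the capacities $|S'(i)|$. Conversely, the dominating contracts found in this section lie outside $S'$, and they block $S'$ in that sense for any positive capacities. So our results can also be read as follows. To repair a stable hypergraph matching with unit capacities locally by raising capacities, it is always enough to raise them to at most $r^2$, and not always enough to raise them to at most $(r-1)^2$.

\section{Changing markets}

Cancellations are not the only shocks covered by Theorem~\ref{repair}. An \emph{event} concerns one agent $j$: he arrives with his contracts, or departs, or has his contracts and preferences replaced. The contracts not involving $j$, and the relations $\prec_i$ between them, stay as they were. Every market that occurs is assumed to satisfy the conditions of Section~2 with the same $r$.

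\begin{lemma}\label{events}
Let $S$ be a meta-stable network of load at most $L$, where $L\ge1$. After any $e$ events, there is a meta-stable network $S'$ of load at most $r^2L$ with $|S\triangle S'|\le2r^3L^2e$.
\end{lemma}

\begin{proof}
Let $J$ be the set of agents concerned. Delete from $S$ the contracts with a participant in $J$; there are at most $Le$ of them. The rest is sound in the new market. Indeed, a dominating contract without idle participants avoids $J$, and so it dominated $S$ in the old market. At most $e+(r-1)Le\le rLe$ agents are idle. Now apply Theorem~\ref{repair}, using $(r-1)^2L+2r-1\le r^2L$.
\end{proof}

If we repaired the current network after every event, the bound on loads would grow without limit. This is avoided by the standard device of rebuilding on several time scales.

\begin{theorem}\label{dyn}
Fix $r\ge2$ and $k\ge1$. Suppose that a market starts empty, changes by events, and never has more than $n\ge2$ agents. Knowing $n$ but not the future events, one can choose after the $\tau$-th event a meta-stable network $S_\tau$ of load at most $r^{2k+2}$ so that, for every $M$,
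$$
\sum_{\tau=1}^M|S_{\tau-1}\triangle S_\tau|=O(Mn^{1/k}).
$$
The implied constant depends only on $r$ and $k$.
\end{theorem}

\begin{proof}
Put $b=\lceil n^{1/k}\rceil$, $L=r^{2k+2}$ and $K=2r^3L^2$. Let $v(\tau)$ be the largest $v\le k$ such that $b^v$ divides $\tau$.

If $v(\tau)=k$, obtain $S_\tau$ by applying Theorem~\ref{repair} to the empty network; its load is at most $r^2$. Otherwise let $\tau'$ be the largest multiple of $b^{v(\tau)+1}$ below $\tau$, and obtain $S_\tau$ from $S_{\tau'}$ by Lemma~\ref{events}. Since $v(\tau')>v(\tau)$, the load of $S_\tau$ is at most $r^{2(k-v(\tau)+1)}\le L$ by induction. Also $|S_\tau\triangle S_{\tau'}|\le K(\tau-\tau')$.

Let $v=v(\tau)<k$. If $\tau'<\sigma\le\tau$, then $v(\sigma)\le v$, and hence $\tau'\le\sigma'<\sigma$. So iteration of $\sigma\mapsto\sigma'$ leads from $\tau-1$ to $\tau'$. The triangle inequality now gives $|S_{\tau-1}\triangle S_\tau|\le2Kb^{v+1}$. If $v(\tau)=k$, we use the trivial bound $2Ln\le2Lb^k$. At most $M/b^v$ of the moments $1,\ldots,M$ have $v(\tau)=v$. Therefore the sum is at most $(2Kkb+2L)M$.
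\end{proof}

Nothing similar holds for stable networks. Place agents $1,\ldots,n$ on a path, and let each prefer his left neighbor to his right one, and either of them to staying alone. The only stable network pairs $1$ with $2$, $3$ with $4$, and so on. Each departure or return of agent $1$ changes all pairs.\medskip

\noindent\textbf{Remark.} Several questions remain open for $r\ge3$. The least admissible additive term in Theorem~\ref{repair}\,a) is only located between $1$ and $2r-1$. Our proof gives no polynomial algorithm for the repair. We do not claim that the trade-off in Theorem~\ref{dyn} is optimal. Finally, the examples of Section~4 start from stable networks, and it is possible that a specially prepared meta-stable network can be repaired locally with smaller loads.

\section*{Appendixes}
\appendix

\section{Proofs of Propositions~\ref{zero} and~\ref{meta}}

The use of a fixed point in a large cube of demand levels follows the proof of the theorem on compromise in~\cite{DK}. The difference is in the equations, which involve both the capacities and the old network.\medskip

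\noindent\textbf{Proof of Proposition~\ref{zero}.} Denote the left-hand side of~(\ref{eq}) by $g_i(x)$. Take $N$ with $N>|p_i(c)|+1$ for all $i$ and $c\in C(i)$, and consider the cube $X=[-N,N]^I$.

If $x_i=N$, then $\alpha_i$ vanishes on $C(i)$. So $w_i=h_i=m_i=u_i=0$, and $g_i(x)<0$.

If $x_i=-N$, then $y_a=1$ for an autarkic contract $a$ of $i$. If $a$ is new, then $i$ owns it and $w_i\ge2$. If $a$ is old, then $2^{-x_i}m_i=2^N>1$. In both cases $g_i(x)>0$.

Map $x\in X$ to the point of $X$ nearest to $x+g(x)$. This map is continuous, and by Brouwer's theorem it has a fixed point. The above inequalities exclude the boundary of $X$. At an interior fixed point we have $g(x)=0$.\hfill$\Box$\medskip

\noindent\textbf{Proof of Proposition~\ref{meta}.} Suppose that $d$ dominates a network as in the statement. For each $i\in P(d)$ there is a contract $s_i\prec_i d$ with $y_{s_i}>0$. Then
$$
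x_i<p_i(s_i)+1\le p_i(d),
$$
and hence $y_d=1$. If $d$ is new, its owner $i$ has $w_i\ge2$, contrary to~(\ref{eq}).

So $d\in S$, and none of its participants is idle in $S$. Since $S$ is sound, there is $i\in P(d)$ at which $d$ does not dominate $S$. By transitivity, $s_i\notin U_i$. Then $p_i(s_i)\le-1$, and so $x_i<0$. But $m_i=y_d=1$, whence $2^{-x_i}m_i>1$, again contrary to~(\ref{eq}).\hfill$\Box$

\section{The rounding lemma}

The following is a standard form of the argument of Beck and Fiala~\cite{BF}. We prove it for completeness.

\begin{lemma}
Let $q\ge1$. Suppose that each element $c$ of a finite set has one owner, at most $q$ hosts and a weight $z_c\ge0$, and that the elements of each owner have total weight at most $1$. Then there is a set $T$ of elements of positive weight such that:

1) each owner has at most one element in $T$, and exactly one if his total weight is $1$;

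2) for each host, the number of his elements in $T$ differs from the total weight of all elements that he hosts by less than $2q$.
\end{lemma}

\begin{proof}
Give each owner a dummy element without hosts, so that his total weight becomes $1$. Call an element \emph{fractional} if its current weight lies in $(0,1)$, and suppose that there are $F>0$ such elements. An owner who has a fractional element has at least two, so there are at most $F/2$ such owners. Fewer than $F/2$ hosts have more than $2q$ fractional elements. Keeping the totals of these owners and hosts fixed imposes fewer than $F$ linear equations on the fractional weights. Move these weights along a line of solutions until one of them reaches $0$ or $1$, and repeat.

In the end all weights are $0$ or $1$. Let $T$ consist of the non-dummy elements of weight $1$. Zero weights never change, and the totals of the owners are preserved, which gives 1). The total of a host is preserved until at most $2q$ of his elements are fractional. Afterwards each of these changes by less than $1$, which gives 2).
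\end{proof}

\section{The order given by a Plott function}

Let $f$ be a non-empty-valued Plott function, and write $a\prec d$ if $a\notin f(\{a,d\})$. It is well known that $\prec$ is a strict partial order (cf.~\cite{P}). It is irreflexive because $f(\{a\})=\{a\}$. If $a\prec b\prec c$, then $f(\{a,b\})=\{b\}$ and $f(\{b,c\})=\{c\}$; in particular, $a\ne c$. Path independence gives
$$
f(\{a,c\})=f\big(f(\{b,c\})\cup a\big)=f(\{a,b,c\})=f\big(f(\{a,b\})\cup c\big)=\{c\},
$$
and so $a\prec c$.

\end{document}
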